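# The Approximability of Store-Specific MNL Assortments under Limited Product Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer must choose an assortment for each store of a network, and each product can be sent to only a limited number of stores. Under multinomial logit (MNL) demand, we determine, up to a universal constant factor, the fraction of optimal revenue that efficient algorithms must lose. Suppose that every product can reach at least $q$ stores, every store holds at most $k\ge3$ products, and no feasible assortment has purchase probability above $\rho$. Unless NP = RP, the best loss that a randomized polynomial-time algorithm can guarantee is
$$\Theta\Big(\min\Big\{\rho,\ \sqrt{\rho/q},\ \sqrt k/q\Big\}\Big).$$
The worst-case relative gap of the configuration linear program has the same order, unconditionally. The rate $\sqrt{\rho/q}$ rests on a new balancing theorem. Independently sampled sets can be edited fractionally by an expected proportion $\tau$, preserving their sizes and marginals, so that every product's load has standard deviation $O(1/\tau)$, whatever the number and sizes of the sets.

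**Key words:** assortment planning, product allocation, MNL choice model, approximation algorithms, discrepancy

## 1. Introduction

When a product is too scarce to be shown everywhere, the assortment decisions of a retail chain can no longer be made one store at a time. Çetin and Martínez-de-Albéniz (2025) formulate this problem for MNL demand. They prove it NP-complete, give a $1/m$ guarantee for $m$ stores, and bound the cost of rounding a continuous relaxation. Their analysis and experiments suggest that the problem becomes easier when supply is large and when products are unattractive relative to the outside option. They leave open how much easier it becomes, and whether the two effects reinforce each other.

We answer these questions up to a constant factor in the loss. Let $q$ be a lower bound on product supplies, $k$ an upper bound on store capacities, and $\rho$ an upper bound on the probability that a visitor buys anything. The quantity that governs the problem is
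$$\Lambda=\Lambda(\rho,q,k):=\min\Big\{\rho,\ \sqrt{\rho/q},\ \sqrt k/q\Big\}.\tag{1}$$

First, we show that for every fixed $\rho$, $q$ and $k\ge3$, it is NP-hard to lose less than a constant multiple of $\Lambda$. This holds even with two price levels shared by all stores. Without store capacities, the continuous relaxation is just as hard to approximate, however small the individual preference weights are.

Next, we give a randomized algorithm whose expected loss is at most $23\Lambda+\varepsilon$, and never more than $1/e+\varepsilon$. Established techniques give losses of order $\rho$, $1/\sqrt q$ and $\sqrt k/q$. The new rate is $\sqrt{\rho/q}$, which beats the first two whenever $1/q\ll\rho\ll1$. At $\rho=q^{-1/2}$, for example, the loss falls from $q^{-1/2}$ to $q^{-3/4}$. The algorithm samples an assortment for each store and then repairs all supply violations with one transportation problem.

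The difficulty is that a full store can accept a surplus product only by giving up another, which moves the imbalance elsewhere. Our balancing theorem controls these chains of exchanges with no dependence on the size of the network or of the assortments.

We review related work in §2, define the model in §3, state the results in §4, and conclude in §5. Appendix A contains the proofs.

## 2. Literature Review

### 2.1. Assortment planning

The single-store MNL problem is solvable in polynomial time, with or without a cardinality constraint (Talluri and van Ryzin 2004, Rusmevichientong et al. 2010). Several papers couple multiple MNL assortments. Barré et al. (2024) require each product to be displayed a minimum number of times. El Housni and Topaloglu (2023) choose a common catalog from which each segment receives a subset. For that problem, Udwani (2021) obtains the ratio $1/2-\varepsilon$, and El Housni and Hennebelle (2026) obtain $1/2$ within a framework that also covers matching platforms. The model with upper bounds on displays is that of Çetin and Martínez-de-Albéniz (2025), the closest work to ours.

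### 2.2. Allocation problems

Our problem is a welfare maximization problem with multiple copies of each item. Sampling from the configuration linear program (LP) gives the ratio $1-1/e$ for fractionally subadditive valuations (Dobzinski and Schapira 2006, Feige 2009). With $q$ copies, the correlation gap bound of Yan (2011) improves this to $1-q^qe^{-q}/q!$. These arguments apply here, but gain nothing from a small $\rho$.

Bipartite dependent rounding preserves marginals and capacities exactly (Gandhi et al. 2006, Budish et al. 2013), but not which products appear together. Discrepancy methods keep bundles intact, at the price of supply violations that grow with bundle size (Beck and Fiala 1981, Nguyen et al. 2016, Bansal et al. 2018). Our balancing theorem keeps bundles nearly intact, and its violations do not depend on their size.

The proofs borrow several ideas. Repeated halving goes back to Lovász et al. (1986). A restoring drift drives the walk of Alweiss et al. (2021). Telescoping the squared norm of a backward averaging process is a device from randomized load balancing (Sauerwald and Sun 2012). We add an ordering of the sets by size, which removes the dependence on size, and an adaptive damping of the noise, which keeps all edits feasible. Our hardness proof adapts the amplification of set splitting by Charikar et al. (2011).

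## 3. Problem Formulation

Let $J$ be a set of $n$ products and $S$ a set of $m$ stores. Product $j$ has revenue $r_{js}\ge0$ and preference weight $v_{js}\ge0$ in store $s$. We scale each no-purchase weight to one and absorb market sizes into the revenues. Write $g_{js}=r_{js}v_{js}$, and let $g_s(A)$ and $v_s(A)$ denote sums over $j\in A$. Store $s$ earns
$$f_s(A)=\frac{g_s(A)}{1+v_s(A)}$$
from assortment $A$. Given positive integer supplies $q_j$ and capacities $k_s$, the problem is
$$R^{OPT}=\max\Big\{\sum_s f_s(A_s):\ |A_s|\le k_s\ \ \forall s,\quad |\{s:j\in A_s\}|\le q_j\ \ \forall j\Big\}.\tag{2}$$

For rational $\rho\in(0,1]$ and positive integers $q$ and $k$, let $\mathcal I(\rho,q,k)$ be the class of instances in which $q_j\ge q$, $k_s\le k$, and
$$\frac{v_s(A)}{1+v_s(A)}\le\rho\qquad\text{whenever }|A|\le k_s.\tag{3}$$
We allow $k=\infty$, so $\mathcal I(1,1,\infty)$ contains every instance. Revenues and weights may otherwise differ arbitrarily across stores.

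The *continuous relaxation* of Çetin and Martínez-de-Albéniz maximizes $\sum_s g_s\cdot y_s/(1+v_s\cdot y_s)$ over
$$\mathcal Q=\Big\{y\in[0,1]^{J\times S}:\ \sum_j y_{js}\le k_s\ \ \forall s,\quad \sum_s y_{js}\le q_j\ \ \forall j\Big\}.$$
We denote its value by $R^{FRAC}$.

We use a different relaxation. A *plan* $\mu$ gives each store a distribution $\mu_s$ over assortments of size at most $k_s$, whose marginals $x_{js}=\sum_{A\ni j}\mu_s(A)$ satisfy $\sum_sx_{js}\le q_j$. Its revenue is $R(\mu)=\sum_{s,A}\mu_s(A)f_s(A)$. The *configuration LP* is $R^{LP}=\max_\mu R(\mu)$, and $R^{LP}\ge R^{OPT}$.

## 4. Analytical Results

### 4.1. Tractability

**Theorem 1. (Hardness of approximation).** *There is a universal constant $c>0$ with the following property. Fix $\rho$, $q$ and $k\ge3$. Given an instance in $\mathcal I(\rho,q,k)$ and a number $Z$, it is NP-hard to distinguish $R^{OPT}\ge Z$ from $R^{OPT}\le(1-c\Lambda)Z$. This holds even when $R^{LP}\ge Z$, all nonzero product weights are equal, and each product has one of two prices, the same in every store.*

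In the hard instances, half of the main stores can receive a premium product, and the other half need many basic products. Selecting that half so that no basic product runs short is a discrepancy problem.

**Corollary 1 (Hardness of the continuous relaxation).** *Fix $\rho$, $q$ and $\delta>0$, and let $\Lambda=\Lambda(\rho,q,\infty)$. It is NP-hard to distinguish $R^{FRAC}\ge Z$ from $R^{FRAC}\le(1-c\Lambda/2)Z$ on instances of $\mathcal I(\rho,q,\infty)$ with no store capacities and all $v_{js}\le\delta$.*

Small individual weights therefore make the continuous relaxation accurate, but they do not make it easy to solve.

### 4.2. A Solution Approach Based on the Configuration LP

**Lemma 1.** *A plan with $R(\mu)\ge(1-\varepsilon)R^{LP}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

We round a plan in three ways and keep the best outcome.

**Trim.** Draw $A_s\sim\mu_s$ independently. Store $s$ claims each $j\in A_s$, with contribution $g_{js}/(1+v_s(A_s))$. For each product, keep the $q_j$ largest claims.

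**Repair.** Draw $A_s\sim\mu_s$ independently, and define the affine functions
$$\underline f_s(y_s)=f_s(A_s)+g_s\cdot(y_s-\mathbf 1_{A_s})-\sum_{j\notin A_s}\big(\rho g_{js}+v_{js}f_s(A_s)\big)y_{js}.\tag{4}$$
Return a vertex of $\mathcal Q$ that maximizes $\sum_s\underline f_s(y_s)$. This is a transportation problem, so the vertex is integral.

**Balance.** Draw several assortments for each store, select one per store by repeated discrepancy minimization, and drop excess claims at random. The details are in §A.4.

We say that a rounding *loses at most $\lambda$* if its expected revenue is at least $(1-\lambda)R(\mu)$. The next theorem collects what established techniques give.

**Theorem 2. (Simple bounds).** *For any plan of an instance in $\mathcal I(\rho,q,k)$:*

*(a) Trim loses at most $q^qe^{-q}/q!\le\min\{1/e,\,1/\sqrt{2\pi q}\}$;*

*(b) Repair loses at most $4\rho$;*

*(c) Balance loses at most $10\sqrt k/q$.*

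### 4.3. Tight Results under MNL Demand

**Balancing by swaps.** If a repair preserves every marginal, the second term of (4) has mean zero, and each edit costs only a multiple of $\rho$. We therefore want repairs that are small and unbiased, keep assortment sizes fixed, and leave little imbalance.

**Theorem 3. (Balancing).** *Let $E$ be a finite set. For each $s\in S$, let $\mu_s$ be a distribution over $k_s$-element subsets of $E$ with marginal vector $x_s$, and let $\mathcal P_s=\{y\in[0,1]^E:\sum_jy_j=k_s\}$. For every $B\ge1$, independent samples $A_s\sim\mu_s$ can be coupled with random vectors $y_s\in\mathcal P_s$ so that:*

*(i) $\mathbb E y_s=x_s$;*

*(ii) coordinatewise, $\mathbb E\big[\,|y_s-\mathbf 1_{A_s}|\ \big|\ A_s\big]\le16\,u_s(A_s)/\sqrt B$, for some $u_s(A_s)\in\mathcal P_s$ with $\mathbb E u_s(A_s)=x_s$;*

*(iii) the imbalance $N=\sum_s(y_s-x_s)$ satisfies $\mathbb E N_j^2\le4B$ and $|N_j|\le9B/2$ almost surely, for every $j\in E$.*

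**A parametric performance guarantee.** The edits cost a fraction of order $\rho/\sqrt B$ of the revenue. Removing the remaining imbalance costs a fraction of order $\sqrt B/q$. Taking $B$ proportional to $\rho q$ gives the following bound.

**Theorem 4. (Parametric guarantee).** *For any plan of an instance in $\mathcal I(\rho,q,\infty)$, with arbitrary store capacities, the better of Trim and Repair loses at most $23\sqrt{\rho/q}$.*

**Corollary 2 (Approximability).** *On $\mathcal I(\rho,q,k)$, a randomized algorithm with running time polynomial in the input size and $1/\varepsilon$ earns expected revenue at least*
$$(1-\varepsilon)\big(1-\min\{23\Lambda,\ 1/e\}\big)R^{LP}.$$
*For every fixed $\rho$, $q$ and $k\ge3$, no randomized polynomial-time algorithm guarantees expected revenue $(1-c\Lambda/2)R^{OPT}$ unless NP = RP. For the same parameters, unconditionally,*
$$c\Lambda\ \le\ \sup_{\mathcal I(\rho,q,k)}\big(1-R^{OPT}/R^{LP}\big)\ \le\ 23\Lambda.$$

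The optimal loss thus has three regimes:

| Supply | Order of the optimal loss |
|---|---|
| $q\le1/\rho$ | $\rho$ |
| $1/\rho\le q\le k/\rho$ | $\sqrt{\rho/q}$ |
| $q\ge k/\rho$ | $\sqrt k/q$ |

## 5. Conclusion

We have determined the order of the best worst-case loss for store-specific MNL assortments, for all supplies, purchase probabilities, and capacity bounds $k\ge3$. Additional supply does not change this order until $\rho q$ exceeds one. Beyond that point, large supply and low conversion reinforce each other.

The constants in our upper and lower bounds are far apart, so the results describe scaling and should not be read as numerical predictions. The exact constants remain open, as does the case $k=2$.

## A. Appendix: Proofs

### A.1. Proof of Theorem 1

**Step 1: Set splitting.** An instance is a list $\mathcal C$ of four-element subsets of a set $U$. A coloring $\sigma\in\{\pm1\}^U$ *splits* $C$ if $\sigma(C):=\sum_{u\in C}\sigma_u=0$. Spielman and Zhang (2022, Lemma 3.2), building on Guruswami (2004), prove the following for some $\gamma_0>0$ and instances with every element in at most three sets. It is NP-hard to distinguish whether some coloring splits all sets (YES) or every coloring fails on at least a $\gamma_0$ fraction of them (NO).

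We first make every degree exactly three. Delete unused elements and take four disjoint copies of the instance. For each element of degree $d<3$, add the set of its four copies $3-d$ times. A splitting coloring $\sigma$ extends as $(\sigma,\sigma,-\sigma,-\sigma)$. If there were $M$ sets, we have added at most $8M$ sets to the $4M$ copied ones. So the NO case holds with $\gamma=\gamma_0/3$.

Taking further disjoint copies, we may assume that $n_0:=|U|\ge2q$. Note that $n_0$ is even and $|\mathcal C|=3n_0/4$.

**Step 2: A list of sign vectors.** Let $t=\max\{1,\lfloor\min(\rho q,k/96)\rfloor\}$. We need a list $F$ of vectors in $\{\pm1\}^t$ such that
$$\frac1{|F|}\sum_{\eta\in F}|\langle\eta,X\rangle|\ge\frac{\|X\|_2}4\qquad\text{for all }X\in\{0,\pm1,\pm2\}^t.\tag{5}$$
For $t=1$, a single vector suffices. For $t\ge2$, draw $32t$ independent uniform vectors. Fix $X\ne0$ and let $Y=|\langle\eta,X\rangle|/\|X\|_2$. Then $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so Hölder's inequality gives $\mathbb EY\ge1/\sqrt3$. Since $e^{-Y/3}\le1-Y/3+Y^2/18$, Markov's inequality bounds the probability that (5) fails at $X$ by
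$$\exp\Big(32t\Big(\frac1{12}-\frac1{3\sqrt3}+\frac1{18}\Big)\Big)<5^{-t}.$$
By a union bound, $F$ exists. It depends only on the fixed parameters. Set $D=3|F|\le k$ and $w=\rho/(D+1)$.

**Step 3: The instance.** The *main stores* are the pairs $(u,a)\in U\times\{1,\dots,t\}$. There are two kinds of products.

- One *premium product* has price $1+1/w$, supply $n_0t/2$, and weight $w$ in every main store.
- For each $C\in\mathcal C$, $\eta\in F$ and $b\in\{\pm1\}$, a *basic product* $j$ has price $1$ and weight $w$ in the stores $\Gamma_j=\{(u,a):u\in C,\ \eta_a=b\}$. It also has weight $w$ in $q$ *auxiliary stores* of its own. Its supply is $q+|\Gamma_j|/2$.

All other weights are zero, and all capacities are $\min\{k,n\}$. Each main store lies in exactly $D$ sets $\Gamma_j$, so its total weight is $\rho$. The instance therefore belongs to $\mathcal I(\rho,q,k)$.

A main store with the premium product earns exactly $1$, whatever else it holds. Any other store holding $d$ products of positive weight earns $\psi(d)=dw/(1+dw)<1$. For $1\le d\le D$, we have $\psi(d)-\psi(d-1)\ge w/4$. There are $2q|F||\mathcal C|=qDn_0/2$ auxiliary stores. Define
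$$Z=\frac{n_0t}2\big(1+\psi(D)\big)+\frac{qDn_0}2\,\psi(1)\ \le\ n_0(t+\rho q).$$
Give each auxiliary store its product. Give each main store either the premium product or all its $D$ basic products, with equal probabilities. This is a plan of value $Z$, so $R^{LP}\ge Z$.

**Step 4: YES instances.** Let $\sigma$ split every set. Then $3\sum_u\sigma_u=\sum_C\sigma(C)=0$. Give $(u,a)$ the premium product if $\sigma_u=-1$, and its basic products otherwise. Exactly half of each $\Gamma_j$ uses $j$, so all auxiliary stores can be served. The revenue is $Z$.

**Step 5: NO instances.** Some optimal solution places the premium product in exactly half of the main stores. Indeed, a spare copy can replace the assortment of any main store that lacks it, which increases revenue. Put $\sigma=-1$ on these stores and $\sigma=+1$ on the other main stores.

Product $j$ is needed by $q+(|\Gamma_j|+\sigma(\Gamma_j))/2$ stores, so at least $\sigma(\Gamma_j)^+/2$ of them go without it. Each such omission costs at least $w/4$ relative to $Z$. Since $\sum_j\sigma(\Gamma_j)=D\sum_{u,a}\sigma_{(u,a)}=0$,
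$$Z-R^{OPT}\ \ge\ \frac w8\sum_j\sigma(\Gamma_j)^+=\frac w{16}\sum_j|\sigma(\Gamma_j)|.$$

Let $X_C\in\{0,\pm1,\pm2\}^t$ have coordinates $\sigma(C\times\{a\})/2$, and let $n_C$ be its number of nonzero coordinates. Then $\|X_C\|_2\ge n_C/\sqrt t$. The NO property, applied to each layer $a$, gives $\sum_Cn_C\ge\gamma|\mathcal C|t$. The two products indexed by $(C,\eta)$ contribute at least $2|\langle\eta,X_C\rangle|$ to the last sum. By (5),
$$\sum_j|\sigma(\Gamma_j)|\ \ge\ \frac{|F|}2\,\gamma|\mathcal C|\sqrt t=\frac{\gamma Dn_0\sqrt t}8.$$
Using $wD\ge\rho/2$, we obtain
$$1-\frac{R^{OPT}}Z\ \ge\ \frac{\gamma\rho\sqrt t}{256\,(t+\rho q)}.$$
If $\rho q\le1$, then $t=1$ and the right side is at least $\gamma\rho/512$. Otherwise $\min(\rho q,k)/192\le t\le\rho q$, and it is at least $\gamma\sqrt t/(512q)\ge\gamma\Lambda/8000$. The theorem holds with $c=\gamma/8000$. $\square$

### A.2. Proof of Corollary 1

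Use the construction above with $k=\infty$. Repeating the list $F$ preserves (5) and all later estimates, so we can make $w\le\min\{\delta,c\Lambda/2\}$.

Take any $y\in\mathcal Q$. Dependent rounding (Gandhi et al. 2006) gives an integral $X\in\mathcal Q$ with $\mathbb EX=y$ and $\mathbb E[X_{js}X_{j's}]\le y_{js}y_{j's}$ for $j\ne j'$. Condition on $X_{js}=1$ and apply Jensen's inequality to get
$$\mathbb E\frac{X_{js}}{1+v_s\cdot X_s}\ \ge\ \frac{y_{js}}{1+w+v_s\cdot y_s}\ \ge\ \frac1{1+w}\cdot\frac{y_{js}}{1+v_s\cdot y_s}.$$
Hence $R^{OPT}\le R^{FRAC}\le(1+w)R^{OPT}$. The claim follows because $(1+w)(1-c\Lambda)\le1-c\Lambda/2$. $\square$

### A.3. Proof of Lemma 1

We guess the denominator, as in Désir et al. (2022). For store $s$, let $W$ range over $1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first value that is at least $1+v_s(J)$. Call $(A,W)$ *admissible* if
$$|A|\le k_s\qquad\text{and}\qquad\sum_{j\in A}\Big\lfloor\frac{nv_{js}}{\varepsilon W}\Big\rfloor\le\frac{n(W-1)}{\varepsilon W}.$$
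Assign this pair the value $g_s(A)/((1+\varepsilon)W)$. Admissibility implies $1+v_s(A)\le(1+\varepsilon)W$, so the value is at most $f_s(A)$. Conversely, each feasible $A$ is admissible with the smallest grid point $W\ge1+v_s(A)$, and then has value at least $f_s(A)/(1+\varepsilon)^2$.

Consider the configuration LP whose columns are the admissible pairs. For each $s$ and $W$, separation in its dual maximizes an additive function subject to a cardinality bound and an integer knapsack of capacity at most $n/\varepsilon$. Dynamic programming does this exactly. The ellipsoid method therefore returns an optimal solution with polynomial support. Rescaling $\varepsilon$ completes the proof. $\square$

### A.4. Proof of Theorem 2

Under MNL demand, removing products from an assortment cannot lower the contribution of those that remain. In parts (a) and (c), it is thus enough to bound the contributions of the dropped claims.

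**(a)** Fix $j$, and let $Y_\theta$ count the claims on $j$ with contribution above $\theta$. The total contribution is $\int_0^\infty Y_\theta\,d\theta$, and the dropped contribution is $\int_0^\infty(Y_\theta-q_j)^+d\theta$.

The variable $Y_\theta$ is a sum of independent Bernoulli variables, with total mean $\lambda\le q_j$. It is dominated in convex order by $\mathrm{Poi}(\lambda)$. Also, $\mathbb E(\mathrm{Poi}(\lambda)-q_j)^+$ is convex in $\lambda$ and vanishes at zero. Hence
$$\mathbb E(Y_\theta-q_j)^+\le\frac\lambda{q_j}\,\mathbb E(\mathrm{Poi}(q_j)-q_j)^+=\lambda\,\frac{q_j^{q_j}e^{-q_j}}{q_j!}.$$
The last factor decreases in $q_j$. Integrating over $\theta$ and using Stirling's bound proves (a).

**(b)** Fix a store and omit its index. Let $A$ be its sample and $T$ any feasible assortment. From $g(A)=f(A)(1+v(A))$,
$$f(T)-f(A)=\frac{\sum_{j\in T\setminus A}\big(g_j-v_jf(A)\big)-\sum_{j\in A\setminus T}\big(g_j-v_jf(A)\big)}{1+v(T)}.$$
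By (3), $1/(1+v(T))\in[1-\rho,1]$. Therefore
$$f(T)\ \ge\ f(A)+(1-\rho)g(T\setminus A)-f(A)v(T\setminus A)-g(A\setminus T)=\underline f(\mathbf 1_T).$$
It follows that, for every realization of the samples,
$$\text{revenue of Repair}\ \ge\ \sum_s\underline f_s(y_s)\qquad\text{for all }y\in\mathcal Q.\tag{6}$$

Part (b) is trivial for $\rho>1/2$. Otherwise put $\nu=\rho/(1-\rho)$. Condition (3) gives
$$\sum_sg_s\cdot x_s\le\frac{R(\mu)}{1-\rho},\qquad v_s\cdot u\le\nu\quad\text{for all }u\in[0,1]^J\text{ with }\sum_ju_j\le k_s.\tag{7}$$
Taking $y=x$ in (6) and using (7) yields expected revenue at least $(1-2\nu)R(\mu)\ge(1-4\rho)R(\mu)$.

**(c)** Assume $k<\infty$. We use Theorem 1.3 of Bansal et al. (2018). Given vectors $b_i$ of Euclidean norm at most one, a randomized polynomial-time algorithm finds signs $\xi_i$ such that $\mathbb E\exp\langle\theta,\sum_i\xi_ib_i\rangle\le\exp(20\|\theta\|_2^2)$ for all $\theta$. In particular, each coordinate of $\sum_i\xi_ib_i$ has second moment at most $40$.

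Let $H\ge1$ be the least integer with $2^H\ge m$. For each store, place $2^H$ independent samples from $\mu_s$ at the leaves of a complete binary tree. Then process the depths $\ell=H-1,\dots,0$ as follows.

1. At each depth-$\ell$ node of each tree, form $\delta=\mathbf 1_A-\mathbf 1_{A'}$ from the sets at its two children.
2. Sign all the vectors $\delta/\sqrt{2k}$ with the cited algorithm, and multiply all signs by one fresh uniform sign.
3. Give each node the set $A$ if its sign is $+1$, and $A'$ otherwise.

The root holds the assortment $A_s$. Let $D_j=|\{s:j\in A_s\}|$. If $D_j>q_j$, keep $q_j$ of the claims on $j$ uniformly at random.

Write $N^\ell$ for the signed sum of the vectors $\delta$ at depth $\ell$. Let $X_j$ be $2^{-H}$ times the total number of leaves containing $j$. Then
$$D_j=X_j+\sum_\ell2^{-\ell-1}N_j^\ell.$$
Each sign is uniform given the leaves and the earlier rounds. So the position of the winning leaf of store $s$ is independent of all leaf contents, and $A_s\sim\mu_s$.

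Condition on that position and on the set it holds. The other leaves contribute to $X_j$ a variable with mean at most $q_j$ and variance at most $m2^{-H}/4\le1/4$. Hence $(X_j-q_j)^+$ has conditional mean at most $2^{-H}+1/4\le1$.

In round $\ell$, the conditioning fixes one sign. This does not affect the law of $|N_j^\ell|$ given the earlier rounds, because of the common random sign. The signs fixed in later rounds have the same probability whatever happens in round $\ell$. So $|N_j^\ell|$ has conditional mean at most $\sqrt{80k}$.

Thus $\mathbb E[(D_j-q_j)^+\mid A_s]\le1+\sqrt{80k}\le10\sqrt k$. Given $A_s$, each of its claims is dropped with probability at most $10\sqrt k/q$. $\square$

### A.5. Proof of Theorem 3

We first treat choices between two alternatives.

**Lemma 2.** *Let $\delta_1,\dots,\delta_M\in[-1,1]^E$ each have coordinate sum zero, let $B\ge1$, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. There are vectors $z_i$, determined by the signs, such that for all $i$ and $j$:*

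*(a) $z_i$ has coordinate sum zero, $|z_{ij}|\le|\delta_{ij}|$, and $\mathbb Ez_i=0$;*

*(b) $|\sum_iz_{ij}|\le B$ and $\mathbb E(\sum_iz_{ij})^2\le8B$;*

*(c) $\mathbb E\big[\,|z_{ij}-\xi_i\delta_{ij}|\ \big|\ \xi_i\big]\le4|\delta_{ij}|/\sqrt B$.*

*Proof.* **Step 1: Construction.** Discard the zero vectors. Put $K_i=\|\delta_i\|_1/2$, and order the vectors so that $K_1\le\dots\le K_M$.

At step $i$, sums over pairs run over $(j,j')$ with $\delta_{ij}>0>\delta_{ij'}$. Give each such pair the weight $a_{jj'}=|\delta_{ij}||\delta_{ij'}|/K_i$. The weights sum to $K_i$, and those involving a given coordinate $j$ sum to $|\delta_{ij}|$. With $e_j$ denoting unit vectors, $\delta_i=\sum a_{jj'}(e_j-e_{j'})$.

Start with $N^0=0$. At step $i$, let $\phi=N^{i-1}/B$ and define
$$\theta_{jj'}=\max\{|\phi_j|,|\phi_{j'}|\},\qquad\zeta_{jj'}=\xi_i(1-\theta_{jj'})-\frac{\phi_j-\phi_{j'}}2,$$
$$z_i=\sum a_{jj'}\zeta_{jj'}(e_j-e_{j'}),\qquad N^i=N^{i-1}+z_i.$$

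**Step 2: Feasibility.** Suppose that $\|\phi\|_\infty\le1$. Since $|\phi_j\pm\phi_{j'}|/2\le\theta_{jj'}$, the three numbers $\zeta_{jj'}$, $\phi_j+\zeta_{jj'}$ and $\phi_{j'}-\zeta_{jj'}$ lie in $[-1,1]$.

Because $|\delta_{ij}|/B\le1$, the coordinate $N_j^i/B$ is a convex combination of $\phi_j$ and the numbers $\phi_j+\zeta_{jj'}$. Likewise, $N_{j'}^i/B$ is a convex combination of $\phi_{j'}$ and the numbers $\phi_{j'}-\zeta_{jj'}$. By induction, $\|N^i\|_\infty\le B$ and $|z_{ij}|\le|\delta_{ij}|$ for all $i$.

Negating all the signs negates every $z_i$. Hence $\mathbb Ez_i=\mathbb EN^i=0$. This proves (a) and the first part of (b).

**Step 3: A linear recursion.** Set $\beta=1/(2B)$ and
$$L_i=\sum a_{jj'}(e_j-e_{j'})(e_j-e_{j'})^\top,\qquad P_i=I-\beta L_i,\qquad d_i=\sum a_{jj'}(1-\theta_{jj'})(e_j-e_{j'}).$$
Then $N^i=P_iN^{i-1}+\xi_id_i$. The matrices $P_i$ are symmetric and deterministic. The vector $d_i$ depends only on earlier signs, and $|d_{ij}|\le|\delta_{ij}|$.

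For any vector $h$, Cauchy–Schwarz gives $\langle h,d_i\rangle^2\le K_i\,h^\top L_ih$. Also $0\preceq L_i\preceq2I$, so $0\preceq P_i\preceq I$ and $P_i^2\preceq I-\beta L_i$. Together these give
$$\langle h,d_i\rangle^2\le\frac{K_i}\beta\big(\|h\|_2^2-\|P_ih\|_2^2\big).\tag{8}$$

**Step 4: The variance.** Fix a time $T\le M$ and a coordinate $j$. Let $h_i=P_{i+1}\cdots P_Te_j$. Then $N_j^T=\sum_{i\le T}\xi_i\langle h_i,d_i\rangle$ is a sum of martingale differences. Therefore $\mathbb E(N_j^T)^2=\|(h_i)\|_*^2$, where
$$\|(h_i)\|_*:=\Big(\sum_{i\le T}\mathbb E\langle h_i,d_i\rangle^2\Big)^{1/2}$$
is a seminorm on deterministic sequences of vectors.

We decompose $h_i$ according to the step at which mass first leaves $j$, reading backward from $T$. Write $b_i=|\delta_{ij}|$. Then
$$P_ie_j=(1-\beta b_i)e_j+\beta b_i\pi_i.$$
Here $\pi_i=0$ if $b_i=0$. Otherwise, $\pi_i$ is the probability vector with entries $|\delta_{ij'}|/K_i$ on the coordinates $j'$ where $\delta_i$ has the sign opposite to $\delta_{ij}$. Its entries are at most $1/K_i$, so $\|\pi_i\|_2^2\le1/K_i$.

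Let $\alpha_T=1$, $\alpha_{i-1}=(1-\beta b_i)\alpha_i$, and $\lambda_i=\beta b_i\alpha_i=\alpha_i-\alpha_{i-1}$. Then $\lambda_i\ge0$, $\sum_i\lambda_i\le1$, and
$$h_i=\alpha_ie_j+\sum_{p\le T}\lambda_ph_i^p,\qquad h_i^p=\begin{cases}P_{i+1}\cdots P_{p-1}\pi_p,&i<p,\\0,&i\ge p.\end{cases}$$

The first sequence satisfies
$$\|(\alpha_ie_j)\|_*^2\le\sum_i\alpha_i^2b_i^2\le\sum_i\alpha_ib_i\le1/\beta.$$
For the others, we use the ordering. Since $K_i\le K_p$ and $P_ih_i^p=h_{i-1}^p$ for $i<p$, inequality (8) telescopes:
$$\|(h_i^p)\|_*^2\le\frac{K_p}\beta\sum_{i<p}\big(\|h_i^p\|_2^2-\|h_{i-1}^p\|_2^2\big)\le\frac{K_p}\beta\|\pi_p\|_2^2\le\frac1\beta.$$
By the triangle inequality, $\|(h_i)\|_*\le2/\sqrt\beta$. Hence $\mathbb E(N_j^T)^2\le8B$ at every time $T$, which completes (b).

**Step 5: The edits.** Since $|\zeta_{jj'}|\le1$,
$$|\zeta_{jj'}-\xi_i|=1-\xi_i\zeta_{jj'}=\theta_{jj'}+\xi_i(\phi_j-\phi_{j'})/2.$$
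The vector $\phi$ has mean zero and is independent of $\xi_i$. So the conditional mean of this quantity is $\mathbb E\theta_{jj'}$. By Step 4, $\mathbb E\theta_{jj'}\le(\mathbb E\phi_j^2+\mathbb E\phi_{j'}^2)^{1/2}\le4/\sqrt B$. Summing with the weights $a_{jj'}$ proves (c). $\square$

**From two alternatives to arbitrary distributions.** Suppose first that all probabilities $\mu_s(A)$ are multiples of $2^{-H}$, with $H\ge1$. For each $s$, take a complete binary tree of depth $H$ in which $2^H\mu_s(A)$ leaves carry the vector $\mathbf 1_A$.

Attach an independent uniform sign to each internal node. The sign $+1$ selects the first child and $-1$ the second. Let $A_s$ be the set reached by following these selections from the root. The sets $A_s$ are independent, with laws $\mu_s$.

We assign vectors to the internal nodes in rounds $\ell=H-1,\dots,0$. At a depth-$\ell$ node whose children carry $y$ and $y'$, put $\delta=y-y'$. Apply Lemma 2 jointly to the depth-$\ell$ nodes of all trees, using their signs and the parameter $B_\ell=(16/9)^\ell B$. Give each node the vector $(y+y'+z)/2$. This vector lies coordinatewise between $y$ and $y'$ and has the same sum, so it belongs to $\mathcal P_s$. Let $y_s$ be the vector at the root.

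*Property (i).* By Lemma 2(a), the average of the vectors at the current depth of tree $s$ is a martingale. It starts at $x_s$ and ends at $y_s$.

*Property (iii).* Round $\ell$ changes the sum of these averages over all trees by $2^{-\ell-1}\sum z$. The changes are martingale differences. By Lemma 2(b),
$$|N_j|\le\sum_{\ell\ge0}2^{-\ell-1}B_\ell=\frac92B,\qquad\mathbb EN_j^2\le\sum_{\ell\ge0}4^{-\ell-1}\cdot8B_\ell=\frac{18}5B.$$

*Property (ii).* A node's vector differs from that of its selected child by $(z-\xi\delta)/2$. Thus $y_s-\mathbf 1_{A_s}$ is the sum of these differences along the selected path. Let $\bar y^\ell=(y+y')/2\in\mathcal P_s$ be the midpoint at the depth-$\ell$ node of this path, so that $|\delta|\le2\bar y^\ell$ there.

Conditioning on the path fixes one sign in each round. Lemma 2(c) holds given the earlier rounds and the node's own sign, and the signs of later rounds are independent of round $\ell$ and all earlier rounds. Therefore
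$$\mathbb E\big[\,|y_s-\mathbf 1_{A_s}|\ \big|\ \text{path}\big]\le\frac4{\sqrt B}\sum_{\ell<H}(3/4)^\ell\,\mathbb E[\bar y^\ell\mid\text{path}].$$
Let $u_s(A_s)$ be the average of the vectors $\mathbb E[\bar y^\ell\mid A_s]$, with weights proportional to $(3/4)^\ell$. It lies in $\mathcal P_s$, and the bound in (ii) follows from $\sum_\ell(3/4)^\ell\le4$. The depth-$\ell$ node of the path is uniform and is determined by the signs of later rounds. It is thus independent of the vectors at depth $\ell+1$. Hence $\mathbb E\bar y^\ell=x_s$ and $\mathbb Eu_s(A_s)=x_s$.

For general $\mu_s$, approximate the probabilities by dyadic ones with the same supports. The joint laws of $(A_s,y_s)_s$ and the finitely many vectors $u_s(A)$ range over compact sets. Properties (i)–(iii) and the independence of the $A_s$ pass to a subsequential limit. $\square$

### A.6. Proof of Theorem 4

If $\rho q<1/8$, Theorem 2(b) gives a loss of at most $4\rho\le2\sqrt{\rho/q}$. If $\rho>1/72$, Theorem 2(a) gives at most $1/\sqrt{2\pi q}\le4\sqrt{\rho/q}$. In the remaining case, set $B=8\rho q$, so that $1\le B\le q/9$. By (6), it suffices to couple the samples with a good point of $\mathcal Q$.

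**Step 1: Balancing.** Let $G_j=\sum_sg_{js}x_{js}$. Call store $s$ *high* for $j$ if $g_{js}>2G_j/q_j$, and *low* otherwise. The marginals $x_{js}$ of the high stores sum to at most $q_j/2$.

Let $E$ contain a high copy and a low copy of each product, and let each store use the copy that matches its type. Add private dummy elements to pad every assortment of store $s$ to size $k_s$. Apply Theorem 3.

Coordinates with zero marginal vanish almost surely in both $y_s$ and $u_s(A_s)$. Deleting the dummies and identifying the two copies therefore gives vectors in $[0,1]^J$ with sum at most $k_s$. We keep the same names for them.

**Step 2: The cost of the edits.** By property (i), the second term of (4) has mean zero. For $j\notin A_s$, we have $y_{js}=|y_{js}-\mathbf 1_{A_s}(j)|$. By property (ii) and (7),
$$\mathbb E\sum_s\underline f_s(y_s)\ \ge\ R(\mu)-\frac{16}{\sqrt B}\sum_s\Big(\rho\,g_s\cdot x_s+\mathbb E\big[f_s(A_s)\,v_s\cdot u_s(A_s)\big]\Big)\ \ge\ \Big(1-\frac{32\rho}{(1-\rho)\sqrt B}\Big)R(\mu).$$

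**Step 3: The cost of the excess.** By property (iii), the high stores hold at most $q_j/2+9B/2\le q_j$ units of product $j$. Any excess over $q_j$ can thus be removed from low stores alone. By (4), each unit removed lowers the objective by at most $2G_j/q_j$.

The excess is at most the positive part of the sum of the imbalances of the two copies of $j$. This sum has mean zero and standard deviation at most $4\sqrt B$, so its positive part has mean at most $2\sqrt B$. By (7), the expected cost of all removals is at most
$$\sum_j\frac{4\sqrt B\,G_j}{q_j}\le\frac{4\sqrt B}{(1-\rho)q}\,R(\mu).$$

The resulting point lies in $\mathcal Q$. Hence Repair loses at most
$$\frac1{1-\rho}\Big(\frac{32\rho}{\sqrt B}+\frac{4\sqrt B}q\Big)\le\frac{72}{71}\cdot16\sqrt2\,\sqrt{\rho/q}<23\sqrt{\rho/q}.\qquad\square$$

### A.7. Proof of Corollary 2

Lemma 1 and Theorems 2 and 4 give the algorithm. Applying the same roundings to an optimal plan bounds the gap of the LP by $23\Lambda$. The NO instances of Theorem 1 have gap at least $c\Lambda$.

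Finally, suppose that an algorithm guarantees expected revenue $(1-c\Lambda/2)R^{OPT}$. On a YES instance of Theorem 1, Markov's inequality shows that it returns a solution worth more than $(1-c\Lambda)Z$ with probability at least $1/2$. On a NO instance, no such solution exists. This would imply NP = RP. $\square$
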